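# STORE OR CERTIFY: WHAT A DELETED CALIBRATION SAMPLE IS WORTH IN CLASS-INCREMENTAL CONFORMAL PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Class-Incremental Learning (CIL), Conformal Prediction (CP) must summarize the calibration data of a class before its future classifiers exist. Could a sketch, a prototype or a perfect generative model do better than retained samples? We determine the optimal tradeoff over **all** summaries when the future score is linear in a uniformly random direction of $\mathbb R^d$. A calibrator sees $n$ samples and keeps $S\ge1$ bits. It must cover with high probability under every distribution. It need be efficient only under one known distribution, which may be any Gaussian-smoothed law with bounded second moments. For large $d$ and $n$ polynomial in $d$, its best error has order
$$\min\Big\{1,\ \frac1{\sqrt n}+\sqrt{\frac d{n+S}}\Big\}.$$
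Thus a deleted sample is worth one bit, while a retained sample is worth $d$ bits. For Gaussian data and errors $\epsilon$ between inverse-polynomial and inverse-polylogarithmic in $d$, we prove two further results. Assuming subexponential hardness of Learning with Errors (LWE), polynomial-time calibrators need $\tilde\Omega(d/\epsilon^2)$ bits however many samples they saw. Unconditionally, marginal coverage alone forces $n+S=\tilde\Omega(d/\epsilon^2)$ when error is measured by expected disagreement with the oracle set. We also derive matching memory bounds for a many-class Gaussian CIL problem.

## 1 INTRODUCTION

CIL trains a classifier on a growing set of classes under a memory limit (Rebuffi et al., 2017). CP turns its scores into prediction sets with distribution-free coverage (Vovk et al., 2005). The two requirements conflict: every new class changes the scores of old classes, whose calibration data have mostly been discarded.

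The BACA framework (Anonymous, 2026) studies this conflict for a buffer of raw samples. It shows that a class with $m$ samples has asymptotic instability $a_c/\sqrt m$, and that the best allocation is proportional to $a_c^{2/3}$. Its analysis assigns no value to a sample once it is deleted. Yet CIL often replaces samples by fitted distributions (Goswami et al., 2023), and a calibrator can inspect a sample before deleting it. This raises two questions: *(i)* can any summary beat a sample buffer, at least when the fitted distribution is correct, and *(ii)* how much of the value of a sample can survive its deletion?

We answer both for linear scores with a random future direction. The setting favors the calibrator: it is told the true distribution of the class, and the future score is not adversarial. The only difficulty is that coverage must also hold if the stated distribution is wrong. Up to constants, there are then just two ways to reach error $\epsilon$. One is to **store** $1/\epsilon^2$ samples. The other is to **certify** all possible future scores before deletion, which takes $d/\epsilon^2$ samples.

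The main proof hides about $d/\epsilon^2$ defects in the distribution at once. Each defect breaks coverage in one direction and barely disturbs the others. A memory with fewer bits than there are defects cannot record which directions are unsafe. It must therefore notice, before deletion, that something is wrong. This turns a small memory into a test for a hidden non-Gaussian direction, and inherits the statistical and computational limits of such tests.

Our contributions are as follows:

- **An Optimal Memory Law.** For any Gaussian-smoothed class with bounded second moments, and $\epsilon$ at least inverse-polynomial in $d$, error $\epsilon$ is attainable exactly when $n\gtrsim1/\epsilon^2$ and $n+S\gtrsim d/\epsilon^2$ (Theorems 1 and 2).
- **A Computational Gap in Memory.** For Gaussian data and a large pool, one bit suffices with unlimited computation. Under subexponential LWE, polynomial time requires $\tilde\Omega(d/\epsilon^2)$ bits (Theorem 3).
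- **Consequences for CP and CIL.** For Gaussian data, the lower bound survives up to logarithms under marginal coverage alone (Theorem 4). In a Gaussian CIL problem whose pools are too small to certify, no learner improves on BACA's allocation law by more than a constant factor (Theorem 5).

## 2 RELATED WORK

**Conformal Prediction** has been applied to continual learning by Gao & Liu (2025) and Anonymous (2026). Training-conditional coverage is studied by Vovk (2012) and Bian & Barber (2023), and replicable calibration by Papamichalis et al. (2026). These works do not bound the memory of arbitrary encodings.

**Memory lower bounds** are known for continual PAC learning (Chen et al., 2022), prediction (Brown et al., 2021) and protective regression updates (Xu, 2027). The closest result is that of Liberty et al. (2016). They show that estimating the frequency of a later-revealed conjunction takes $d/\epsilon^2$ bits, up to an iterated logarithm, on worst-case binary databases. Their bound concerns specially constructed data. Ours holds at every distribution in a broad class, even when that distribution is known, and it locates the pool size at which the memory requirement disappears. Streaming bounds for planted structure (Garg et al., 2026; arXiv:2612.42591) restrict memory while samples are read. Our encoder sees its whole pool at once.

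**Testing and cryptography** supply several ingredients. Requiring soundness everywhere and efficiency at one distribution is the idea of testable learning (Rubinfeld & Vasilyan, 2023; Gollakota et al., 2023). Hidden directions with matched moments, including the use of Legendre polynomials, come from Diakonikolas et al. (2017). Their cryptographic hardness comes from continuous LWE (Bruna et al., 2021; Gupte et al., 2022; Diakonikolas et al., 2023). Compressing data before a key is revealed is the theme of incompressible encryption (Guan et al., 2022), and Dinur et al. (2023) prove computational space bounds for adaptive data analysis. Theorem 4 adapts the semigroup interpolation of Otto & Villani (2000). Our storage scheme uses multilevel Monte Carlo (Giles, 2008). To our knowledge, the superposition argument and the resulting memory laws are new.

## 3 PRELIMINARIES & PROBLEM SETUP

**Class distribution and future score.** Fix $\alpha\in(0,1)$ and $\Lambda,\beta\ge1$. The *reference law* $P$ of an old class is the law of $V+Z$. Here $Z\sim N(0,I_d)$, and $V$ is an independent vector with $\mathbb E\langle u,V\rangle^2\le\Lambda$ for every unit vector $u$. A later task reveals a unit vector $u$ and hence a score $\langle u,x\rangle$. The *oracle region* for the class is
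$$A_u=\{x:\langle u,x\rangle\le q_u\},\qquad P(A_u)=1-\alpha .$$
For example, if $P=N(0,I_d)$ and the new class is $N(u,I_d)$, the Neyman–Pearson lemma makes $A_u$ the best region for the old label.

**Calibration memory.** A *calibrator* knows $P$ and has a free random seed $\omega$. Its randomized encoder reads a pool $D$ of $n$ i.i.d. samples from an unknown law $Q$ and writes $W\in\{0,1\}^S$. Its decoder maps $(W,u,\omega)$ to a measurable set $\Gamma\subseteq\mathbb R^d$, the inputs whose prediction sets contain the class. Write
$$\mathcal I=I(D;W\mid\omega)\le S\ln2$$
for the retained information when $Q=P$. A network trained on separate data can be put in the seed, because distribution-free coverage must hold for each fixed network.

**Problem setup: reliability and tightness.** A calibrator is

- *marginally valid* if $\mathbb E\,Q(\Gamma)\ge1-\alpha$ for all $Q$ and $u$;
- *$\epsilon$-reliable* if $\Pr[Q(\Gamma)\ge1-\alpha-\epsilon]\ge0.9$ for all $Q$ and $u$;
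- *$(\epsilon,\eta)$-tight* if, when $Q=P$ and $u$ is uniform on the sphere,
$$\Pr\big[P(\Gamma)\le1-\alpha+\epsilon\ \text{ and }\ P(\Gamma\triangle A_u)\le\eta\big]\ge0.8 .$$

Reliability follows from marginal validity and stability. Suppose two independent runs satisfy $\mathbb E\,Q(\Gamma^A\triangle\Gamma^B)\le\epsilon/10$ for all $Q,u$. Then $\mathbb E|Q(\Gamma)-\mathbb EQ(\Gamma)|\le\epsilon/10$, and Markov's inequality applies. Tightness says that the calibrator follows the new score without overcovering.

Throughout, $K$ is a sufficiently large constant that depends only on $\alpha,\Lambda,\beta$ and may change between statements.

## 4 THEORETICAL ANALYSIS OF CALIBRATION MEMORY

We first determine the memory needed by one class. We then restrict computation, weaken the coverage requirement, and share a budget among classes. All proofs are in Appendix A.

**The value of a deleted sample.**

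**Theorem 1 (Memory lower bound).** *There is a constant $\eta>0$, depending only on $\alpha,\Lambda,\beta$, with the following property. For every reference law, $d\ge K$ and $d^{-\beta}\le\epsilon\le\eta$, every $\epsilon$-reliable, $(\epsilon,\eta)$-tight calibrator satisfies*
$$n\ge\frac1{K\epsilon^2},\qquad n+\mathcal I\ge\frac d{K\epsilon^2}.$$

**Theorem 2 (Matching upper bound).** *For every reference law and $0<\epsilon<\alpha$, suppose $S\ge1$, $n\ge K/\epsilon^2$ and $n+S\ge Kd/\epsilon^2$. Then Algorithm 1 is marginally valid, $0$-reliable and $(\epsilon,\epsilon)$-tight.*

Let $\epsilon^\star$ be the infimum of the $\epsilon$ for which some calibrator is $\epsilon$-reliable and $(\epsilon,\epsilon)$-tight. For large $d$, $1\le n\le d^\beta$ and $S\ge1$, the two theorems give
$$\epsilon^\star\asymp\min\Big\{1,\ \frac1{\sqrt n}+\sqrt{\frac d{n+S}}\Big\}.\tag{1}$$
The transition is abrupt. As the pool grows from $1/\epsilon^2$ toward $d/\epsilon^2$, the required memory remains of order $d/\epsilon^2$. A further constant factor in the pool size reduces it to one bit.

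Theorem 1 bounds information, so it also applies to memories of unlimited size. For example, an $\varepsilon_0$-differentially private encoder has $\mathcal I\le n\varepsilon_0$. For constant $\varepsilon_0$, it needs the same order of samples as a one-bit encoder.

**Polynomial-time calibration.** A calibrator runs in polynomial time if encoding and deciding $x\in\Gamma$ both take time $d^{O(1)}$. We use the subexponential LWE assumption of Diakonikolas et al. (2023, Assumption 2.3). Appendix A.4 states the consequence that we need.

**Theorem 3 (Deleted samples do not help efficient calibrators).** *Assume subexponential LWE. Let $P=N(0,I_d)$ and $d^{-\beta}\le\epsilon\le\eta:=1/(K\log^2d)$. Every polynomial-time, $\epsilon$-reliable, $(\epsilon,\eta)$-tight calibrator has, for large $d$,*
$$S\ge\frac d{K\epsilon^2\log^5d},$$
*whatever its polynomial pool size.*

The storage branch of Algorithm 1 is efficient for this $P$, so the bound is tight up to the logarithms.

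**Marginal coverage alone.** A marginally valid method can compensate for undercoverage by occasionally accepting every input. The next result shows that, under a hard memory limit, this saves at most logarithmic factors.

**Theorem 4 (Lower bound for marginally valid calibrators).** *Let $P=N(0,I_d)$, $d\ge K$ and $d^{-\beta}\le\epsilon\le1/(K\log^2d)$. Suppose a marginally valid calibrator has $\mathbb E\,P(\Gamma\setminus A_u)\le\epsilon$ when $Q=P$ and $u$ is uniform. Then*
$$n+S\ge\frac d{K\epsilon^2\log^6d}.$$

**Allocation under a fixed budget.** Consider two tasks. The first has $C$ classes. Class $c$ is $N(0,I_d)$ on its own copy of $\mathbb R^d$ and has a pool of size $n_c$. The second task adds a class $N(u_c,I_d)$ to each copy and reveals these new distributions. The $u_c$ are independent and uniform on the sphere. Both classes on copy $c$ have probability $\pi_c>0$ under the deployment law $H$. The learner is arbitrary, except that only $S$ bits pass between the tasks.

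Put $q=\Phi^{-1}(1-\alpha)$ and $a_c=\pi_c(1+e^{q-1/2})$. This is the ratio of deployment density to class density at the threshold, and so is BACA's demand coefficient up to a common factor. A learner *attains* $(\epsilon_c)_{c\le C}$ if the following hold for each $c$:

- For all old-class distributions on the respective copies and all directions, its region $\Gamma_c$ has coverage at least $1-\alpha$ with probability at least $0.9$.
- On the Gaussian instance, $H(\Gamma_c)-H(A_{u_c})\le a_c\epsilon_c$ with probability at least $0.9$.

The left side of the second inequality is the contribution of label $c$ to the excess prediction-set size.

**Theorem 5 (Optimal budget over all learners).** *Let $d\ge K$ and $d^{-\beta}\le\epsilon_c\le1/K$. Every learner that attains $(\epsilon_c)$ has*
$$S\ge\frac1K\sum_{c:\ n_c\le d/(K\epsilon_c^2)}\frac d{\epsilon_c^2}.$$
*If $n_c\ge K/\epsilon_c^2$ for all $c$, some learner attains $(\epsilon_c)$ with*
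$$S\le C+K\sum_{c:\ n_c\le Kd/\epsilon_c^2}\frac d{\epsilon_c^2}.$$
*In particular, if $n_c\le d/(K\epsilon_c^2)$ for all $c$, then every learner that attains $(\epsilon_c)$ satisfies*
$$\sum_ca_c\epsilon_c\ge\frac1{\sqrt K}\cdot\frac{\big(\sum_ca_c^{2/3}\big)^{3/2}}{\sqrt{S/d}}.$$

The last expression is BACA's oracle value for $M=S/d$ samples, now a limit on every learner.

## 5 SOC: STORE-OR-CERTIFY CALIBRATION

SOC is the procedure behind Theorem 2. It proposes a slightly enlarged oracle region and uses the memory to test its coverage. Put $\xi=\epsilon/5$ and $\delta=\min\{\alpha,0.05\}$. Let $A_u^+\supseteq A_u$ be the parallel halfspace of $P$-mass $1-\alpha+4\xi$.

### 5.1 Certification before Deletion

With a large pool, the encoder checks whether every halfspace has empirical mass within $2\xi$ of its $P$-mass. It keeps only the answer. The candidate region is $A_u^+$.

### 5.2 Multiresolution Storage

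Otherwise, the encoder keeps many coarse samples and a few precise ones. This avoids a logarithmic cost for precision.

For $l\ge0$, let $[x]_l$ round each coordinate to the nearest multiple of $8^{-l}$ if $\|x\|^2\le4^l(\Lambda+1)d$, and let $[x]_l=0$ otherwise. Define
$$B_l=\{x:[x]_l\in A_u^+\},\qquad B_{-1}=\emptyset .$$
Let $\ell$ be the least integer with $4^\ell\ge300/\xi^2$. Set $\lambda=\xi/1600$ and $m=\lceil6400/(\delta\xi^2)\rceil$.

Take disjoint batches $D_0,\dots,D_\ell$ of sizes $\lceil m2^{-l}\rceil$. For each $x\in D_l$, store $[x]_l$, and also $[x]_{l-1}$ if $l\ge1$. Once $u$ is known, the candidate region is $B_\ell$, and the decoder computes
$$\hat U=\sum_{l=0}^{\ell}\frac1{|D_l|}\sum_{x\in D_l}\Big(\mathbb 1_{B_l}-\mathbb 1_{B_{l-1}}-\lambda2^l\,\mathbb 1_{B_l\triangle B_{l-1}}\Big)(x).\tag{2}$$

> **Algorithm 1** Store-or-Certify Calibration (SOC)
>
> **Require:** pool $D$, budget $S$, reference law $P$, error $\epsilon$
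>
> **Stage 1: Before deletion.** If $n\ge S$, store the certification bit. Otherwise store the rounded batches.
>
> **Stage 2: After $u$ is revealed.** Accept the candidate if the certification succeeded or, in the storage branch, if $\hat U\ge1-\alpha+\xi$.
>
> **return** the candidate if it is accepted, and $\mathbb R^d$ otherwise

## 6 CONCLUSION AND FUTURE WORK

For linear scores with a random future direction, knowing a Gaussian-smoothed class distribution does not reduce the order of calibration memory unless the pool is large enough to verify that knowledge. For Gaussian data, under subexponential LWE, no polynomial pool gives an efficient calibrator more than a polylogarithmic saving.

The results are theoretical, and the constants are not optimized. They bound the amount of retained information and do not show that this information must take the form of exemplars. Open problems include removing the logarithms in Theorems 3 and 4, and finding the quantity that replaces $d$ for nonlinear or partly predictable scores.

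## A PROOFS

Let $Y$ be standard normal, with density $\varphi$ and CDF $\Phi$. Information is measured in nats. For independent uniform unit vectors $u,u'$, the overlap $\rho=\langle u,u'\rangle$ satisfies the standard bounds
$$\mathbb E\rho^{2j}\le d^{-j}\,\mathbb EY^{2j},\qquad\Pr(|\rho|>1/2)\le2e^{-d/8}.$$

Under $P$, every unit projection has density at most $1/\sqrt{2\pi}$. Hence, if $X\sim P$ and $(X,\Delta)$ is independent of a uniform $u$, then for all $h>0$,
$$\Pr\big[\mathbb 1_{A_u}(X+\Delta)\ne\mathbb 1_{A_u}(X)\big]\le h+\frac{\mathbb E\|\Delta\|^2}{dh^2}.\tag{3}$$
The same bound holds for $A_u^+$.

### A.1 Superposing Hidden Defects

**Lemma 1 (Small transport).** *Let $\psi:\mathbb R\to[-1,1]$ be measurable with $\mathbb E\psi(Y)=0$, and let $|t|\le1/2$. The increasing map $\tau_t$ that sends density $\varphi$ to $(1+t\psi)\varphi$ is $6$-Lipschitz, and*
$$|\tau_t(y)-y|\le3|t|,\qquad|\tau_t(y)+\tau_{-t}(y)-2y|\le18t^2 .$$

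*Proof.* Put $\Psi(z)=\int_{-\infty}^z\psi\varphi$, so that $|\Psi(z)|\le\Phi(-|z|)$. The inverse of $\tau_t$ is
$$y_t(z)=\Phi^{-1}\big(\Phi(z)+t\Psi(z)\big),$$
and $\Phi(-|y_t|)\ge\Phi(-|z|)/2$. Mills' bound gives $\Phi(-|y|)/\varphi(y)\le\min\{3/2,1/|y|\}$. The $t$-derivative $\dot y_t=\Psi(z)/\varphi(y_t)$ therefore satisfies
$$|\dot y_t|\le3,\qquad|y_t\dot y_t|\le2,\qquad|\ddot y_t|=|y_t\dot y_t^2|\le6 .$$
This gives the first inequality.

With $f=\Psi/\varphi$, it also gives $|y_t(z)-z-tf(z)|\le3t^2$. Since $f'=\psi+zf$ almost everywhere, $f$ is $2$-Lipschitz. Taking $z=\tau_t(y)$ yields $|\tau_t(y)-y+tf(y)|\le9t^2$. Adding the bounds for $t$ and $-t$ proves the second inequality.

Finally, $|\partial_t\ln\varphi(y_t)|\le2$, so $\partial_zy_t=(1+t\psi(z))\varphi(z)/\varphi(y_t)\ge1/(2e)$. ∎

**One defect.** We work with pairs $(v,z)$, of which the calibrator sees only $v+z$. We keep the symbol $P$ for the law of $(V,Z)$ and identify subsets of $\mathbb R^d$ with their preimages.

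A *defect family of strength $\kappa\in(0,1]$* is a jointly measurable family $g_u(v,z)=\psi_{u,v}(\langle u,z\rangle)$, with each $\psi_{u,v}$ as in Lemma 1, such that
$$\mathbb E_P[g_u\mathbb 1_{A_u}]\le-\kappa\quad\text{for all }u .$$
Fix $0<t\le1/2$. Let $\theta=(u,\sigma)$ consist of a uniform direction and an independent uniform sign. Set
$$P_\theta=(1+\sigma tg_u)P,\qquad\delta_N=\mathrm{TV}\big(\mathbb E_\theta P_\theta^{\otimes N},P^{\otimes N}\big).$$
Let $T_\theta$ apply the map $\tau_{\sigma t}$ for $\psi_{u,v}$ to the coordinate $\langle u,z\rangle$, leaving all other coordinates fixed. Then $T_\theta$ sends $P$ to $P_\theta$.

**Many defects.** Let $\Theta=(\theta_1,\dots,\theta_R)$ be i.i.d., and let $Q_\Theta$ be the image of $P$ under $T_{\theta_R}\circ\dots\circ T_{\theta_1}$.

**Lemma 2 (Superposition).**

*(a) $\mathrm{TV}(\mathbb EQ_\Theta^{\otimes N},P^{\otimes N})\le R\delta_N$.*

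*(b) One draw $X\sim Q_\Theta$ has $I(\Theta;X)\le Rt^2$.*

*(c) If $Rt^2\le10^{-12}\kappa^3d$ and $R\delta_2\le10^{-12}(\kappa t)^2$, then for every $j$,*
$$\Pr\big[Q_\Theta(A_{u_j})\le1-\alpha-\kappa t/2\ \big|\ \sigma_j=1\big]\ge0.99 .$$

*Proof.* (a) Consider the hybrid that uses only the maps $j,\dots,R$ and the hybrid that uses only $j+1,\dots,R$. They arise by applying the same random map $T_{\theta_R}\circ\dots\circ T_{\theta_{j+1}}$ to $N$ samples from $P_{\theta_j}$ and from $P$, respectively. Their distance is at most $\delta_N$. Sum over $j$.

(b) Let $X^{(j)}$ be a draw from $P$ after the first $j$ maps. Since $\mathbb E_\theta P_\theta=P$, every $X^{(j)}$ has marginal law $P$. Given $\theta_j$, it has law $P_{\theta_j}$. Therefore
$$I(\theta_j;X^{(j)})=\mathbb E\,\mathrm{KL}(P_{\theta_j}\|P)\le t^2 .$$
The later indices $\theta_{>j}$ are independent of $(\theta_j,X^{(j)})$, and $X$ is a function of them and $X^{(j)}$. The chain rule gives
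$$I(\Theta;X)=\sum_jI(\theta_j;X\mid\theta_{>j})\le\sum_jI(\theta_j;X^{(j)})\le Rt^2 .$$

(c) Condition on $\sigma_j=1$. Write $A=A_{u_j}$ and $G=T_{\theta_R}\circ\dots\circ T_{\theta_{j+1}}$.

Let $Q'$ be the image of $P$ under any consecutive block of the maps, and let $B$ be a random set independent of that block. Integrating $(\mathbb 1_B-P(B))^{\otimes2}$ and using (a) with $N=2$ gives
$$\mathbb E\big(Q'(B)-P(B)\big)^2\le R\delta_2 .$$
Apply this first to the maps before $j$, with $B=(G\circ T_{\theta_j})^{-1}A$. Then apply it to the maps after $j$, with $B=A$. We obtain errors $e_1,e_2$ with $\mathbb Ee_i^2\le R\delta_2$ such that
$$\begin{aligned}Q_\Theta(A)&=P_{\theta_j}(G^{-1}A)+e_1\\&=1-\alpha+t\,\mathbb E_P[g_{u_j}\mathbb 1_{G^{-1}A}]+e_1+e_2\\&\le1-\alpha-\kappa t+tP(A\triangle G^{-1}A)+e_1+e_2 .\end{aligned}$$
By Markov's inequality, $|e_1+e_2|\le\kappa t/4$ with probability at least $0.995$.

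Let $\Delta$ be the displacement under $G$ of a draw from $P$. By Lemma 1, each step has length at most $3t$. Given the past, the mean of a step has the form $\mathbb E_u[u\,r(u)]$ with $|r|\le9t^2$, because the sign is uniform. This vector has norm at most $9t^2/\sqrt d$. Splitting $\Delta$ into a martingale and a drift gives
$$(\mathbb E\|\Delta\|^2)^{1/2}\le3t\sqrt R+9Rt^2/\sqrt d\le12t\sqrt R .$$
The draw and its displacement are independent of $u_j$. Optimizing $h$ in (3) gives
$$\mathbb E\,P(A\triangle G^{-1}A)\le2(144Rt^2/d)^{1/3}\le\kappa/800 .$$
Thus $P(A\triangle G^{-1}A)\le\kappa/4$ with probability at least $0.995$, which proves (c). ∎

### A.2 A Small Memory Yields a Test

Given a family of strength $\kappa$, set
$$\eta=10^{-7}\kappa^2,\qquad t=\frac{16\epsilon}\kappa,\qquad R=\Big\lfloor\frac{10^{-12}\kappa^3d}{t^2}\Big\rfloor,\qquad m=\Big\lceil\frac{400\eta}{\epsilon^2}\Big\rceil,\tag{4}$$
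where $\epsilon\le\eta$. Then $t\le1/2$ and $mt^2\le1/50$. In A.2–A.4 we regard the seed as part of $W$.

The test receives $N=n+m$ samples. It encodes the first $n$, draws a fresh uniform $u$, and decodes $\Gamma$. It raises an alarm if the average of
$$U=\mathbb 1_\Gamma-\mathbb 1_{A_u}+(\epsilon/\eta)\,\mathbb 1_{\Gamma\triangle A_u}$$
over the remaining $m$ samples is at least $3\epsilon$.

**Lemma 3 (Store or certify).** *Let the calibrator be $\epsilon$-reliable and $(\epsilon,\eta)$-tight. Assume $R\ge1$ and $R\delta_2\le10^{-12}(\kappa t)^2$. When the samples come from $Q_\Theta$, suppose there is a variable $\tilde W$, independent of the last $m$ samples given $\Theta$, with*
$$\Pr(\tilde W\ne W)\le0.01,\qquad I(\Theta;\tilde W)\le R/50 .$$
*Then the alarm probability is at most $0.21$ under $P^{\otimes N}$ and at least $0.65$ under $\mathbb EQ_\Theta^{\otimes N}$.*

*Proof.* Let $\nu$ be the mass of $\Gamma\triangle A_u$ under the sampling law. Given $\Gamma$, $u$ and that law, $\mathbb EU^2\le4\nu$.

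Under $P$, on the tightness event, $\mathbb EU\le2\epsilon$ and $\nu\le\eta$. Chebyshev's inequality bounds the conditional alarm probability by $4\eta/(m\epsilon^2)\le0.01$. This proves the first claim.

Under $Q_\Theta$, first condition on $\sigma_j=1$ and run the test with $u=u_j$. Reliability and Lemma 2(c) give
$$Q_\Theta(\Gamma)-Q_\Theta(A_{u_j})\ge\kappa t/2-\epsilon=7\epsilon$$
with probability at least $0.89$. On this event $\mathbb EU\ge7\epsilon+\epsilon\nu/\eta$, so the alarm fails with probability at most
$$\frac{4\nu}{m(4\epsilon+\epsilon\nu/\eta)^2}\le\frac\eta{4m\epsilon^2}\le0.01 .$$
The alarm probability is thus at least $0.88$. Replacing $W$ by $\tilde W$ loses at most $0.02$, since we conditioned on an event of probability $1/2$.

Let $O$ consist of $\tilde W$ and the last $m$ samples. The $\theta_j$ are independent, and the components of $O$ are independent given $\Theta$. By Lemma 2(b),
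$$\sum_jI(\theta_j;O)\le I(\Theta;O)\le R/50+mRt^2\le R/25 .$$
Choose $j$ with $I(\theta_j;O)\le1/25$. Then
$$\mathrm{KL}\big(\mathrm{law}(u_j,O\mid\sigma_j=1)\ \big\|\ \mathrm{Unif}\otimes\mathrm{law}(O)\big)\le2/25 .$$
By Pinsker's inequality, dropping the conditioning and using a fresh direction loses at most $0.2$. Returning to $W$ loses at most $0.01$. The alarm probability is therefore at least $0.65$. ∎

### A.3 Proof of Theorem 1

**The defect family.** Fix an odd integer $k\ge16\beta+10$, and let $\mathrm{Le}_k$ be the Legendre polynomial of degree $k$. It is bounded by $1$ on $[-1,1]$ and orthogonal there to all polynomials of lower degree. Also $\int_{-1}^0\mathrm{Le}_k\ne0$, since $k$ is odd. With $b=q_u-\langle u,v\rangle$, define
$$\psi_{u,v}(y)=\pm\frac{\varphi(|b|+1)}{\varphi(y)}\,\mathrm{Le}_k(y-b)\,\mathbb 1\{|y-b|\le1\}.$$
Then $|\psi_{u,v}|\le1$, and $\psi_{u,v}$ is orthogonal under $\varphi$ to all polynomials of degree below $k$. For one choice of sign,
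$$\mathbb E_P[g_u\mathbb 1_{A_u}]=-\Big|\int_{-1}^0\mathrm{Le}_k\Big|\ \mathbb E\,\varphi(|b|+1).$$
Markov's inequality gives $q_u^2\le(\Lambda+1)/\min\{\alpha,1-\alpha\}$. Hence $\mathbb Eb^2$ is bounded uniformly in $u$, and the family has strength $\kappa>0$ depending only on $\alpha,\Lambda,\beta$. Use the parameters (4).

**The pool size.** Take $\theta=(u,1)$. On the event that defines tightness,
$$P_\theta(\Gamma)\le1-\alpha+\epsilon-\kappa t+t\eta<1-\alpha-\epsilon .$$
By reliability, this event has probability at most $0.1$ when the pool comes from $P_\theta$. It has probability at least $0.8$ when the pool comes from $P$ and $u$ is uniform. Since $\mathrm{KL}(P_\theta\|P)\le t^2$, Pinsker's inequality gives $\sqrt{nt^2/2}\ge0.7$. This is the first claim.

**The information.** If $nt^2>d/16$, the second claim holds. Otherwise $Nt^2\le d/8$.

Expanding in Hermite polynomials, conditionally on $v$, gives $|\mathbb E_P[g_ug_{u'}]|\le|\rho|^k$. Therefore
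$$\begin{aligned}\chi^2\big(\mathbb E_\theta P_\theta^{\otimes N}\,\|\,P^{\otimes N}\big)&=\mathbb E\big(1+\sigma\sigma't^2\,\mathbb E_P[g_ug_{u'}]\big)^N-1\\&\le\frac d8\,\mathbb E\big[|\rho|^ke^{d\rho^2/8}\big]=O_k(d^{1-k/2}).\end{aligned}$$
The last step uses Cauchy–Schwarz and $\mathbb Ee^{d\rho^2/4}\le\sqrt2$. Thus $\delta_2\le\delta_N=O(d^{-2-4\beta})$. Since $R\le d^{1+2\beta}$ and $\kappa t\ge d^{-\beta}$, for large $d$ we have
$$R\delta_N\le10^{-12}(\kappa t)^2\le0.01 .$$

By Lemma 2(a), a maximal coupling turns the pool $D$ into a pool $\tilde D\sim P^{\otimes n}$ with $\Pr(\tilde D\ne D)\le0.01$, using only $D$ and fresh randomness. Encode $\tilde D$ with the same seed and coins to obtain $\tilde W$. Then
$$I(\Theta;\tilde W)\le I(\tilde D;\tilde W)=\mathcal I .$$
If $\mathcal I\le R/50$, Lemma 3 distinguishes two laws at distance at most $0.01$ with advantage at least $0.44$. This is impossible. Hence $\mathcal I>R/50\ge d/(K\epsilon^2)$. ∎

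### A.4 Proof of Theorem 3

**Periodic defects.** Let $P=N(0,I_d)$, $q=\Phi^{-1}(1-\alpha)$, and let $\gamma$ be large. Define
$$\psi(y)=\tfrac12\big(\sin\gamma(y-q)-\mu\big),\qquad\mu=\mathbb E\sin\gamma(Y-q),\qquad|\mu|\le e^{-\gamma^2/2}.\tag{5}$$
Integrating by parts twice gives
$$\mathbb E[\psi(Y)\mathbb 1\{Y\le q\}]=-\frac{\varphi(q)}{2\gamma}+O(\gamma^{-2}).$$
So this family has strength $\kappa=\varphi(q)/(4\gamma)$.

Let $\phi$ be any smooth $(2\pi/\gamma)$-periodic function bounded by $2$. If $Y,Y'$ are jointly standard normal with correlation $|\rho|\le1/2$, then
$$|\mathrm{Cov}(\phi(Y),\phi(Y'))|=O(e^{-\gamma^2/4}).\tag{6}$$
Indeed, the Fourier coefficients of $\phi$ are bounded by $2$, and $|\mathbb Ee^{i\gamma(kY+lY')}|\le e^{-\gamma^2(k^2+l^2)/4}$. So both $\mathbb E\phi(Y)\phi(Y')$ and $(\mathbb E\phi(Y))^2$ are within $O(e^{-\gamma^2/4})$ of the squared constant coefficient.

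**The hardness result.** We use Proposition 2.4 of Diakonikolas et al. (2023), with its parameter $k$ equal to $\lceil\log d\rceil$ and with the Gaussians rescaled. Under subexponential LWE, there are $\gamma=\Theta(\log d)$ and $s\le1/\gamma$ such that no polynomial-time algorithm distinguishes the following with inverse-polynomial advantage, given polynomially many pairs $(z,y)$ with $z\sim N(0,I_d)$:

- $y=\langle u,z\rangle+N(0,s^2)\bmod2\pi/\gamma$, for one hidden uniform unit vector $u$;
- $y$ is uniform modulo $2\pi/\gamma$ and independent of $z$.

**The reduction.** Use this $\gamma$ in (5), and use the parameters (4). Draw one uniform sign $\sigma$. Keep each $z$ with probability
$$\tfrac12\Big(1+\sigma\,\tfrac t2\,e^{\gamma^2s^2/2}\sin\gamma(y-q)\Big).$$
In the second case, the retained points have law $P$. In the first, each has a law within $O(|\mu|)$ of $P_{(u,\sigma)}$. This error is superpolynomially small. So $\mathbb E_\theta P_\theta^{\otimes N}$ and $P^{\otimes N}$ are computationally indistinguishable for polynomial $N$.

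The hybrids of Lemma 2(a) are efficient, and $R$ is polynomial. Choosing a random hybrid shows that $\mathbb EQ_\Theta^{\otimes N}$ and $P^{\otimes N}$ are also computationally indistinguishable. We have written the reduction in real arithmetic; the maps are $6$-Lipschitz, so polynomially many digits suffice.

By (6),
$$\delta_2^2\le t^4\,\mathbb E_{u,u'}\big(\mathbb E_P[g_ug_{u'}]\big)^2=O\big(e^{-\gamma^2/2}+e^{-d/8}\big).$$
Thus the condition on $\delta_2$ in Lemma 3 holds for large $d$. If $S\ln2\le R/50$, that lemma applies with $\tilde W=W$ and gives a polynomial-time distinguisher with advantage at least $0.44$. This is a contradiction. Hence $S=\Omega(R)=\Omega(\kappa^5d/\epsilon^2)$. Since $\kappa\asymp1/\log d$, the theorem follows. ∎

### A.5 Proof of Theorem 4

Use the single defect (5) with $\gamma=K_1\log d$, where $K_1$ is a large constant. Set $t=6\epsilon/\kappa$, and let $r$ be the least even integer that is at least $\beta\ln d$. The range of $\epsilon$ ensures $t\le1/2$ and $t\gamma\le1$. We may assume $nt^2\le d/16$, since otherwise the theorem holds.

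On $\mathbb R^{nd}$, define
$$L_u(x)=\prod_{i=1}^n\big(1+t\psi(\langle u,x_i\rangle)\big),\qquad M(x)=\mathbb E_u\big[L_u(x)\,(\nabla\ln L_u(x))^{\otimes r}\big].$$
Block $i$ of $\nabla\ln L_u$ is $\chi(\langle u,x_i\rangle)u$, where $\chi=t\psi'/(1+t\psi)$ and $|\chi|\le t\gamma$. Let $X\sim P^{\otimes n}$ and $\bar M=\mathbb EM(X)$.

**The mean tensor.** For a unit vector $a=(a_1,\dots,a_n)\in\mathbb R^{nd}$,
$$\langle\bar M,a^{\otimes r}\rangle=\mathbb E\Big(\sum_i\chi_i\langle u,a_i\rangle\Big)^r .$$
Here the $\chi_i$ are i.i.d. and independent of $u$. They are bounded by $t\gamma$, and their mean $t\,\mathbb E\psi'(Y)$ has size at most $t\gamma e^{-\gamma^2/2}\le t\gamma/\sqrt n$.

Given $u$, Hoeffding's inequality bounds the $L^r$ norm of the sum by $O(\sqrt r\,t\gamma)(\sum_i\langle u,a_i\rangle^2)^{1/2}$. Minkowski's inequality gives $\|\sum_i\langle u,a_i\rangle^2\|_{L^{r/2}}\le r/d$. Hence, for an absolute constant $K_2\ge1$,
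$$\langle\bar M,a^{\otimes r}\rangle\le\big(K_2rt\gamma/\sqrt d\big)^r.\tag{7}$$

**Its fluctuations.** Each entry of $M(x)$ has the form
$$\mathbb E_u\Big[u_{j_1}\cdots u_{j_r}\prod_i\phi_{e_i}(\langle u,x_i\rangle)\Big],\qquad\phi_e=(1+t\psi)\chi^e .$$
These functions are smooth, periodic and bounded by $2$. They satisfy $|\mathbb E\phi_e(Y)|\le1$ and $\mathbb E\phi_e(Y)^2\le1+t^2$. The variance of the entry is at most
$$\mathbb E_\rho\Big|\prod_i\mathbb E[\phi_{e_i}(Y)\phi_{e_i}(Y')]-\prod_i(\mathbb E\phi_{e_i}(Y))^2\Big|,$$
where $Y,Y'$ have correlation $\rho$. For $|\rho|\le1/2$, (6) bounds the integrand by $O(ne^{-\gamma^2/4})$. Otherwise it is at most $2e^{nt^2}\le2e^{d/16}$. Each variance is therefore $O(ne^{-\gamma^2/4}+e^{-d/16})$.

There are $(nd)^r=e^{O(\log^2d)}$ entries, and $t\gamma\ge d^{-\beta}$. The constant in this exponent does not depend on $K_1$. For $K_1$ and then $d$ large enough,
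$$\big(\mathbb E\|M(X)-\bar M\|_F^2\big)^{1/2}\le\big(t\gamma/\sqrt d\big)^r.\tag{8}$$

**Interpolation.** Let $p(w\mid x)$ be the encoding kernel, and let $F(w,u)=P(\Gamma\setminus A_u)$ for the region decoded from $w$. Both depend on the seed, which is averaged in all expectations below. With $X'$ an independent copy of $X$, put
$$p_s(w\mid x)=\mathbb E\,p\big(w\mid e^{-s}x+\sqrt{1-e^{-2s}}\,X'\big),$$
$$h(s)=\mathbb E\sum_wp_s(w\mid X)\,F(w,u)\,L_u(X).$$
By assumption, $h(\infty)\le\epsilon$.

Let $P_u=(1+tg_u)P\le2P$. When the pool comes from $P_u$, marginal validity gives
$$\mathbb E\,P_u(\Gamma\setminus A_u)\ge1-\alpha-P_u(A_u)\ge\kappa t=6\epsilon .$$
Thus $h(0)\ge3\epsilon$. In particular, $h$ is positive on $[0,\infty)$.

For $s>0$, draw $W\sim p_s(\cdot\mid X)$ and put $\zeta=\nabla\ln p_s(W\mid X)$. Gaussian integration by parts gives
$$h'(s)=-\mathbb E\big[F(W,u)\,L_u(X)\,\langle\zeta,\nabla\ln L_u(X)\rangle\big].$$
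The direction $u$ is independent of $(X,W)$ and the seed. Apply Hölder's inequality with weight $L_u$, use $0\le F\le1$, and then use (7) and (8):
$$|h'|\le h^{1-1/r}\big(\mathbb E\langle M(X),\zeta^{\otimes r}\rangle\big)^{1/r}\le h^{1-1/r}\,\frac{2K_2rt\gamma}{\sqrt d}\,\big(\mathbb E\|\zeta\|^{2r}\big)^{1/(2r)} .\tag{9}$$

For $0\le f\le1$, Jensen's inequality under the law with density $f/\mathbb Ef$ gives
$$\frac{\|\mathbb E[f(X')X']\|}{\mathbb Ef}\le\sqrt{2\ln(1/\mathbb Ef)} .$$
Consequently $\|\zeta\|^2\le2\ln(1/p_s(W\mid X))/(e^{2s}-1)$.

There are only $2^S$ memory states, so
$$\Pr\big[\ln(1/p_s(W\mid X))>S\ln2+y\big]\le e^{-y}.$$
The last factor in (9) is therefore at most $\sqrt{2(S+r)/(e^{2s}-1)}$.

Divide (9) by $h^{1-1/r}$ and integrate, using $\int_0^\infty(e^{2s}-1)^{-1/2}ds=\pi/2$. We obtain
$$r\big((3\epsilon)^{1/r}-\epsilon^{1/r}\big)\le O\Big(rt\gamma\sqrt{(S+r)/d}\Big).$$
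The left side is at least $\epsilon^{1/r}\ln3\ge1/e$. Since $rt\gamma=O(\epsilon\log^3d)$, this gives $S+r=\Omega(d/(\epsilon^2\log^6d))$. For large $d$, the term $r$ is negligible. ∎

### A.6 Proof of Theorem 2

We prove two properties in each branch.

1. For all $Q,u$, a candidate of $Q$-mass below $1-\alpha$ is accepted with probability at most $\delta$.
2. For $Q=P$ and uniform $u$, with probability at least $0.9$ the output satisfies $P(\Gamma\triangle A_u^+)\le\xi^2$.

The candidate depends only on $u$, and $\delta\le\min\{\alpha,0.05\}$. So property 1 gives marginal validity and $0$-reliability. Property 2 gives $P(\Gamma\triangle A_u)\le5\xi=\epsilon$, and hence tightness.

**Certification.** Here $n\ge Kd/(2\epsilon^2)$. Halfspaces have VC dimension $d+1$. By the VC theorem (Talagrand, 1994), for every $Q$, all empirical halfspace masses are within $2\xi$ of their $Q$-masses with probability at least $1-\delta$. On this event, certification succeeds if $Q=P$. For any $Q$, success on this event implies $Q(A_u^+)\ge P(A_u^+)-4\xi=1-\alpha$. Both properties follow.

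**Storage.** Here $S\ge Kd/(2\epsilon^2)$. The batches use $O(m)$ samples. The vector $8^l[x]_l$ is integral with squared norm $O(256^ld)$, so it can be written in $O(d(l+1))$ bits. The total is
$$\sum_{l\le\ell}\lceil m2^{-l}\rceil\,O(d(l+1))=O(d/\epsilon^2).$$

Put $\nu=\sum_{l\le\ell}2^lQ(B_l\triangle B_{l-1})$. Since $2^\ell\le35/\xi$, we have $\lambda2^l\le1$ at every level. Therefore (2) satisfies
$$\mathbb E\hat U=Q(B_\ell)-\lambda\nu,\qquad\mathrm{Var}\,\hat U\le4\nu/m .$$
If $Q(B_\ell)<1-\alpha$, Chebyshev's inequality bounds the acceptance probability by
$$\frac{4\nu}{m(\xi+\lambda\nu)^2}\le\frac1{m\xi\lambda}\le\delta .$$
This is property 1.

Now let $Q=P$. At level $l$, the norm cutoff fails with probability at most $4^{-l}$. Otherwise the squared rounding error is at most $64^{-l}d$. By (3) with $h=4^{-l}$,
$$\mathbb E_uP(B_l\triangle A_u^+)\le3\cdot4^{-l}.$$
It follows that $\mathbb E_u\nu\le16$. With probability at least $0.98$ over $u$, both $\nu\le1600$ and $P(B_\ell\triangle A_u^+)\le\xi^2$ hold. For such $u$, $\mathbb E\hat U\ge1-\alpha+2\xi$, so rejection has probability at most $6400/(m\xi^2)\le\delta$. This is property 2. ∎

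### A.7 Proof of Theorem 5

Intersect $\Gamma_c$ with copy $c$, which preserves coverage and cannot increase its size. Write $P=N(0,I_d)$, $A=A_{u_c}$ and $y=\langle u_c,x\rangle$. On this copy, $dH/dP=\pi_c(1+e^{y-1/2})$. Hence
$$H(\Gamma_c)-H(A)=a_c\big(P(\Gamma_c)-(1-\alpha)\big)+\pi_c\int_{\Gamma_c\triangle A}\big|e^{y-1/2}-e^{q-1/2}\big|\,dP.\tag{10}$$

**Lower bound.** With probability at least $0.8$, the coverage and size requirements hold together. Both terms on the right of (10) are then nonnegative, and their sum is at most $a_c\epsilon_c$.

The first term gives $P(\Gamma_c)\le1-\alpha+\epsilon_c$. Splitting the second at $|y-q|=\sqrt{\epsilon_c}$ gives $P(\Gamma_c\triangle A)=O(\sqrt{\epsilon_c})$. For large $K$, this is at most the constant $\eta$ of Theorem 1.

The learner therefore defines a $0$-reliable, $(\epsilon_c,\eta)$-tight calibrator for class $c$. Its encoder simulates the other pools privately, and its decoder draws the other directions. By Theorem 1,
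$$I(D_c;W\mid\omega)\ge\frac d{K\epsilon_c^2}\quad\text{whenever}\quad n_c\le\frac d{K\epsilon_c^2},$$
after enlarging $K$. The pools are independent, so
$$\sum_cI(D_c;W\mid\omega)\le I(D_1,\dots,D_C;W\mid\omega)\le S\ln2 .$$
This proves the first claim. The last claim follows from Hölder's inequality:
$$\sum_ca_c^{2/3}\le\Big(\sum_ca_c\epsilon_c\Big)^{2/3}\Big(\sum_c\epsilon_c^{-2}\Big)^{1/3}.$$

**Upper bound.** Run SOC separately for each class, with error a small constant multiple of $\epsilon_c$. Certify when $n_c>Kd/\epsilon_c^2$, and store otherwise. Property 1 in A.6 gives the coverage requirement.

The density $dH/dP$ is $O(\pi_c)$ on $A_{u_c}^+\setminus A$, and its $L^2(P)$ norm is $O(\pi_c)$. By property 2 and Cauchy–Schwarz, with probability at least $0.9$,
$$H(\Gamma_c)-H(A)\le H(A_{u_c}^+\setminus A)+O(\pi_c)\sqrt{P(\Gamma_c\triangle A_{u_c}^+)}=O(\pi_c\xi)\le a_c\epsilon_c .$$
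Summing the memories of the classes completes the proof. ∎
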